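\documentclass[10pt]{amsart}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb}

\title{Unions of Semi-Deterministic Transducers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\out}{\mathit{output}}
\newcommand{\EXPSPACE}{\mathrm{EXPSPACE}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\TOWER}{\mathrm{TOWER}}

\begin{document}

\begin{abstract}
We prove that each additional initial state in a semi-deterministic transducer costs exactly one exponential. With $k\geq 2$ initial states, the shortest input separating two transducers, and the resources needed for identification with translation queries, are in the worst case towers of exponentials of height $k-1$. Equivalence is decidable and $(k-2)$-$\EXPSPACE$-complete. We also show that, with a unique initial state, allowing comparable output strings on a single transition, used once, makes equivalence $\TOWER$-complete. This rules out elementary learning and elementary canonical forms.
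\end{abstract}

\maketitle

\section{Introduction}

A semi-deterministic transducer (SDT) reads its input deterministically from one initial state. On each transition it chooses an output from a finite set of strings, none of which is a prefix of another. An input can therefore have exponentially many translations. Beros and de la Higuera \cite{BH} gave a canonical form for these machines and an algorithm for their polynomial identification in the limit with translation queries.

They also exhibited very simple translations that no SDT generates. Their examples become expressible if a second initial state is allowed. We ask how far their results extend to finite unions of SDTs, and to transducers in which incomparability fails just once.

\subsection{Equivalence of transducers}

Canonical forms and learning both depend on how hard it is to tell two machines apart. An SDT can be run as a deterministic two-tape automaton, so the equivalence of two SDTs is decidable in polynomial time \cite{FG,Zak}. This approach does not handle unions. Deterministic two-tape automata are closed under complement and have an undecidable disjointness problem \cite{RS}, so equivalence is undecidable for unions of two of them.

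If every output set is a singleton, finite unions are the multi-sequential relations \cite{JF}. These are finite-valued, and their equivalence is decidable in doubly exponential time however many components there are \cite{Web}. SDTs are not finite-valued. Aristote \cite{Ari} extends minimization and learning to deterministic transducers with outputs in suitable monoids, but needs cancellation properties that arbitrary finite sets of strings lack.

The closest earlier work concerns finite substitutions on regular languages, which amount to SDTs without the incomparability condition. Lisovik \cite{Lis} proved that their equivalence is undecidable; see also \cite{Hal,HH,KL02}. In these constructions the sets with comparable strings lie on cycles. The case in which all images are prefix codes is decidable \cite{KL99}, and we claim no novelty for the decidability of equivalence or inclusion between two single SDTs.

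\subsection{Beyond semi-determinism}

We find an infinite hierarchy between the polynomial and the undecidable cases. In the table, $n$ is the size of the transducers and $\exp_j$ is the $j$-fold exponential. A \emph{defect} is an arbitrary finite output set on the first transition of what is otherwise an SDT.

\begin{center}\small
\begin{tabular}{lll}
\hline
Class & Shortest separating input, worst case & Equivalence\\
\hline
$k\geq2$ initial states & $\exp_{k-1}(n^{\Theta(1)})$ & $(k-2)$-$\EXPSPACE$-complete\\
defect of $h\geq4$ strings & at least $\exp_{h-3}(\Omega(n))$ & $(h-4)$-$\EXPSPACE$-hard\\
$k$ or $h$ unbounded & not elementary & $\TOWER$-complete\\
\hline
\end{tabular}
\end{center}

It follows, with no complexity assumption, that polynomial identification is impossible with two initial states, or with one defect of four strings.

Several ingredients are borrowed. The nested counters of Section \ref{lower} are Stockmeyer's \cite{Sto}. Two devices come from Lisovik's proof, as presented in \cite{Hal}: recording a state by a position within padding, and comparing two substitutions that differ by one initial string. Here they must be realized with incomparable strings on every later transition. The passage from long separating strings to non-learnability follows de la Higuera \cite{dlH}.

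\section{Notation}

\begin{itemize}
\item $\Sigma$ and $\Omega$ are the input and output alphabets, $\lambda$ is the empty string, and $\#\notin\Sigma$ marks the end of an input.
\item Two strings are \emph{comparable} if one is a prefix of the other. An \emph{antichain} is a set of pairwise incomparable strings.
\item $P*S=\{XY:X\in P,\ Y\in S\}$ and $X^{-1}S=\{Y:XY\in S\}$.
\item $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$.
\item $j$-$\EXPSPACE$ consists of the problems solvable in space $\exp_j(n^{O(1)})$, so $0$-$\EXPSPACE$ is $\PSPACE$. Hardness refers to polynomial-time reductions.
\item $\TOWER$ consists of the problems solvable in time $\exp_{p(n)}(1)$ for some elementary function $p$. Hardness refers to elementary reductions \cite{Sch}.
\end{itemize}

\section{Transducers with several initial states}

\begin{Definition}
A \emph{$k$-SDT} $G$ has finitely many states, at most $k$ of them initial, and finitely many transitions. Each transition $e$ has a start state, an end state, an input in $\Sigma\cup\{\#\}$, and a finite nonempty antichain $\out(e)\subseteq\Omega^*$. No two transitions have the same start state and the same input.

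If a path $e_1\ldots e_{N+1}$ from a state $q$ reads $x\#$, where $x\in\Sigma^*$, we put
\[
f_q(x)=\out(e_1)*\cdots*\out(e_{N+1}).
\]
If there is no such path, $f_q(x)=\emptyset$. The set $G(x)$ is the union of the sets $f_q(x)$ over the initial states $q$. The \emph{pairs of $G$} are the $\langle x,Y\rangle$ with $Y\in G(x)$, and the \emph{domain} of $G$ is $\{x:G(x)\neq\emptyset\}$.
\end{Definition}

The $1$-SDTs are the SDTs of \cite{BH}, and $k$-SDTs generate exactly the unions of $k$ semi-deterministic bi-languages. The size $|G|$ is the number of states, plus $|\Sigma|+|\Omega|$, plus $\sum_e\sum_{Y\in\out(e)}(|Y|+1)$. It is polynomially related to the length of a binary description.

A string $x$ \emph{separates} $G$ and $G'$ if $G(x)\neq G'(x)$. If no string does, the transducers are \emph{equivalent}. We write $G\subseteq G'$ if every pair of $G$ is a pair of $G'$.

\begin{Definition}
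An \emph{SDT with a defect of size $h$} is obtained from an SDT by adding a new state, which becomes the only initial state, and one transition from it to the old initial state. This transition reads a letter of $\Sigma$ and may output any nonempty set of at most $h$ strings.
\end{Definition}

Making one copy of the new state for each of these strings gives an equivalent $h$-SDT.

\begin{Example}
The bi-languages $a\mapsto\{A,AA\}$ and $a^{i+2}\mapsto\{B^{i+2},AB^iA\}$ are shown in \cite[Section 9]{BH} not to be semi-deterministic. Each is a union of two subsequential functions, so each is generated by a $2$-SDT.
\end{Example}

\section{Comparing products of antichains}\label{upper}

Fix $k$-SDTs $G$ and $G'$ over the same alphabets, with disjoint sets of states, and let $n=|G|+|G'|$. Delete the states from which no $\#$-transition can be reached. For every remaining $q$ there is then a string $v$ with $|v|<n$ and $f_q(v)\neq\emptyset$.

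We follow all the components at once, keeping a queue of output sets for each. The main observation is that a component with a very long queue cannot share a translation of a short input with a component whose queue is short.

\subsection{Configurations}

Let $\mathcal P$ be the family of sets $X^{-1}\out(e)$, where $e$ is a transition and $X$ is a proper prefix of a member of $\out(e)$. It has at most $n$ members, each a nonempty antichain of nonempty strings of length at most $n$. It contains every output set other than $\{\lambda\}$. For $P\in\mathcal P$ and $b\in\Omega$, the set $b^{-1}P$ is empty, is $\{\lambda\}$, or belongs to $\mathcal P$.

\begin{Definition}
A \emph{term} of \emph{length} $r\geq0$ is a tuple $t=(P_1,\ldots,P_r;q)$, where $P_i\in\mathcal P$ and $q$ is a state. We write $t(v)=P_1*\cdots*P_r*f_q(v)$, and $S(v)=\bigcup_{t\in S}t(v)$ for a set $S$ of terms.

A \emph{configuration} $C=(S,S')$ consists of two finite sets of terms, its \emph{sides}. Its \emph{rank} is $\max(|S|,|S'|)$. Its \emph{distance} $d(C)$ is the least $|v|$ with $S(v)\neq S'(v)$, or $\infty$ if there is no such $v$. It is \emph{reduced} if it has a term of length $0$.
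\end{Definition}

The \emph{initial configuration} has a term of length $0$ for each initial state, with those of $G$ on one side and those of $G'$ on the other. Its distance is the length of a shortest string separating $G$ and $G'$. For every term $t$ of length $r$,
\begin{equation}\label{lengths}
Y\in t(v)\quad\Longrightarrow\quad r\leq|Y|\leq n(r+|v|+1).
\end{equation}

We use two kinds of move, neither of which increases the rank.

The \emph{input move} on $a\in\Sigma$ acts on each term as follows. If its state has no $a$-transition, the term is deleted. Otherwise the state is advanced along that transition $e$, and $\out(e)$ is appended to the list of sets unless it is $\{\lambda\}$. Each side $S$ becomes a side $S^a$ with $S^a(v)=S(av)$. Thus the new configuration $C^a$ satisfies
\begin{equation}\label{inmove}
d(C)\leq 1+\min_a d(C^a),\quad\text{with equality if }d(C)>0.
\end{equation}

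The \emph{output move} on $b\in\Omega$ is allowed when every term has positive length. It replaces the first set $P_1$ of each term by $b^{-1}P_1$. If the result is $\{\lambda\}$, this set is dropped; if it is empty, the term is deleted. Each side $S$ becomes a side $S_b$ with $S_b(v)=b^{-1}S(v)$. Since neither side of $C$ produces $\lambda$,
\begin{equation}\label{outmove}
d(C)=\min_b d(C_b).
\end{equation}

A configuration of finite distance has at least one term. An output move on it strictly decreases the sum, over all sets listed in its terms, of the length of the longest string in the set. Hence finitely many output moves take it to a reduced configuration of the same distance.

\begin{Lemma}\label{rankone}
If $C$ has rank at most $1$ and finite distance, then $d(C)<2(n+1)^2$.
\end{Lemma}

\begin{proof}
If one side is empty, then $d(C)<n$. So let $C=(\{t\},\{t'\})$, and let $v$ be a shortest string with $t(v)\neq t'(v)$. Suppose that $|v|\geq2(n+1)^2$. After adding a sink for missing transitions, three prefixes of $v$ lead to the same pair of states. Write $v=v_0v_1v_2v_3$ accordingly, with $v_1$ and $v_2$ nonempty loops.

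If just one of $t(v)$ and $t'(v)$ were empty, the same would hold for the shorter string $v_0v_3$. So both are nonempty. By Perrin's theorem \cite{Per}, the nonempty antichains form a free monoid under $*$ (compare \cite[Section 4]{BH}). This monoid embeds in a group, in which
\[
t(v)=t(v_0v_1v_3)\,t(v_0v_3)^{-1}\,t(v_0v_2v_3).
\]
The same identity holds for $t'$. The terms agree on the three shorter strings, so they agree on $v$, a contradiction.
\end{proof}

\subsection{Splitting at a gap}

\begin{Definition}
A configuration has an \emph{$E$-gap} if, for some $r$, its terms fall into two nonempty groups: those of length at most $r$, and those of length greater than $n(r+E+1)$. Restricting both sides to one group or the other gives its \emph{parts} $C_1$ and $C_2$.
\end{Definition}

By \eqref{lengths}, on an input of length at most $E$, every string produced by $C_1$ is shorter than every string produced by $C_2$. Therefore:
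\begin{itemize}
\item[$(\dagger)$] If $|v|\leq E$, a pair $\langle v,Y\rangle$ belongs to exactly one side of $C$ if and only if it belongs to exactly one side of $C_1$ or to exactly one side of $C_2$.
\end{itemize}

\begin{Lemma}\label{gap}
Let $2\leq j\leq k$ and $E\geq n$. Suppose that all finite distances of configurations of rank less than $j$ are at most $E$. Let $C$ have rank at most $j$.
\begin{enumerate}
\item If $C$ has an $E$-gap, then $d(C)=\min(d(C_1),d(C_2))$, and this value is infinite or at most $E$.
\item If $C$ is reduced and has no $E$-gap, then all its terms have length less than $(n+1)^{2k}E$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(1) If both parts have infinite distance, so does $C$. Otherwise the smaller of their distances is at most $E$. Indeed, a part with an empty side has distance less than $n$, and if neither part has an empty side, both have rank less than $j$. Now apply $(\dagger)$.

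(2) List the lengths of the at most $2k$ terms as $0=r_1\leq r_2\leq\cdots$. There is no gap, so $r_{i+1}\leq n(r_i+E+1)$, and hence $r_{i+1}+E+1\leq(n+1)(r_i+E+1)$. Every $r_i$ is therefore less than $(n+1)^{2k-1}(E+1)\leq(n+1)^{2k}E$.
\end{proof}

\begin{Theorem}\label{short}
Two inequivalent $k$-SDTs of total size $n$ are separated by a string of length at most $\exp_{k-1}\big(4(n+1)^{4k+2}\big)$.
\end{Theorem}

\begin{proof}
Put $K=(n+1)^{4k}$, $\beta_1=2(n+1)^2$ and $\beta_j=2^{K\beta_{j-1}}$. We show by induction on $j\leq k$ that finite distances in rank at most $j$ are at most $\beta_j$. Lemma \ref{rankone} is the case $j=1$.

For $j\geq2$, let $E=\beta_{j-1}$ and $D=(n+1)^{2k}E$. Suppose that a configuration of rank at most $j$ has finite distance $d>E$. By \eqref{inmove} and \eqref{outmove}, there are reduced configurations of rank at most $j$ with each of the distances $E+1,\ldots,d$. By Lemma \ref{gap}, they have no $E$-gap, and their terms have length less than $D$.

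Such a term, or the absence of a term, is described by $D$ entries with at most $n+1$ possibilities each. So there are at most $(n+1)^{2kD}$ such configurations, and
\[
d\leq E+(n+1)^{2kD}\leq2^{(2kn+1)D}\leq2^{KE}=\beta_j.
\]
Finally, $2K\beta_j\leq2^{2K\beta_{j-1}}$, which gives $\beta_j\leq\exp_{j-1}(2K\beta_1)$.
\end{proof}

\begin{Theorem}\label{decide}
For $k\geq2$, the equivalence of two $k$-SDTs of total size $n$ can be decided in space $\exp_{k-2}(n^{O(k)})$. If they are inequivalent, a pair belonging to exactly one of them can be found in time $\exp_{k-1}(n^{O(k)})$.
\end{Theorem}

\begin{proof}
Let $E=\beta_{k-1}$ and $D=(n+1)^{2k}E$. Form a graph whose vertices are the configurations of rank at most $k$ with all terms of length at most $D$. Its edges are the moves between vertices, together with an edge from each vertex with an $E$-gap to each of its parts. The \emph{targets} are the vertices of distance $0$. A target is recognized by guessing a string $Z$ in exactly one of $S(\lambda)$ and $S'(\lambda)$; by \eqref{lengths}, $|Z|\leq n(D+1)$.

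By \eqref{inmove}, \eqref{outmove} and Lemma \ref{gap}(1), the distance drops by at most one along an input move, and does not drop along any other edge. Conversely, start at a vertex of finite distance. We can make output moves and pass to parts, preserving the distance, until the vertex is reduced and has no gap. This process stops because passing to a part decreases the number of terms. By Lemma \ref{gap}(2), every input move from the resulting vertex stays in the graph. If the distance is positive, one of these moves lowers it by one.

Thus the distance of a vertex is the least number of input moves on a path to a target. In particular, $G$ and $G'$ are inequivalent exactly when a target is reachable from the initial configuration. A vertex occupies $\exp_{k-2}(n^{O(k)})$ bits, so Savitch's theorem gives the space bound.

For the second claim, search the graph for a path to a target with the fewest input moves. Let $x$ be spelled by its input moves, and $Y$ by its output moves followed by $Z$. Working backwards, the letters remaining at each vertex form a pair that belongs to exactly one side. At an edge to a part this follows from $(\dagger)$, since the length of the remaining input is the distance of the vertex, which is at most $E$. Hence $\langle x,Y\rangle$ is the required pair.
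\end{proof}

\section{Long separating strings}\label{lower}

We now construct SDTs $H_0,\ldots,H_m$. The first copies its input. Each of the others tries to produce the same copy while lagging behind, and succeeds only if it finds an error. It must lose its lag before the input ends, which requires two distant pieces of the input to have equal length. The transducers of lower index guarantee this equality.

\subsection{Nested counters}

\begin{Definition}
A \emph{row system} $R$ consists of an alphabet $\Gamma$ and deterministic finite automata for languages $I,J\subseteq\Gamma^*$ and $T\subseteq(\Gamma\times\Gamma)^*$. A \emph{run of width $\ell$} is a sequence of rows $r_0,\ldots,r_p\in\Gamma^\ell$, with $p\geq1$, such that $r_0\in I$, $r_p\in J$, and each $(r_{i-1},r_i)$, read letter by letter, lies in $T$.

The \emph{counter} is the row system with $\Gamma=\{0,1\}$ and $I=J=0^*$ in which $T$ adds $1$ modulo $2^\ell$, least significant bit first.
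\end{Definition}

Fix $m,\ell\geq1$ and a row system $R$. Let $R_m=R$, and let $R_j$ be the counter for $j<m$. Put $\ell_1=\ell$ and $\ell_{j+1}=\ell_j2^{\ell_j}$, so that $\ell_j\geq\exp_{j-1}(\ell)$.

A letter of $\Sigma$ has $m$ tracks. Track $j$ carries an \emph{old} and a \emph{new} symbol from the alphabet of $R_j$, an optional \emph{end mark}, and one of five \emph{roles}: idle, opening, first, later, closing. Let $L$ be the set of strings with the following properties.

\begin{enumerate}
\item On each track $j$, the positions that are not idle form an interval whose last position has an end mark. Cutting it after every end mark gives the \emph{$j$-blocks}. Roles are constant on blocks. There are two opening blocks, then one first block, then any number of later blocks, then two closing blocks. First and later blocks are called \emph{working} blocks.
\item In each working $j$-block, the old and new symbols spell two rows related by the language $T$ of $R_j$. The old row of the first working block lies in its language $I$, and the new row of the last working block lies in its language $J$.
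\item No position is idle on track $1$, and every $1$-block has length $\ell$.
\item For $j<m$, the positions that are not idle on track $j+1$ are exactly those of the working $j$-blocks. A position ends a $(j+1)$-block exactly when it ends a working $j$-block whose new row is all zeros.
\end{enumerate}

These properties are checked by a product of $O(m)$ deterministic automata. One counts modulo $\ell$, one has size polynomial in the size $|R|$ of $R$, and the rest have boundedly many states. So $L$ has a deterministic automaton with $\ell\,2^{O(m)}|R|^{O(1)}$ states and transitions, constructible in time polynomial in that number.

Call $x\in L$ \emph{$j$-correct} if the old row of every later $j$-block equals the new row of the preceding $j$-block. Call it \emph{correct} if it is $j$-correct for all $j\leq m$.

\begin{Lemma}\label{blocks}
\begin{enumerate}
\item If $x\in L$ is $i$-correct for all $i<j$, then all its $j$-blocks have length $\ell_j$.
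\item A correct string exists if and only if $R$ has a run of width $\ell_m$.
\item If $R$ is the counter, then correct strings exist and all have length at least $\exp_m(\ell)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(1) The case $j=1$ is part of the definition of $L$. Suppose that $j<m$, that the $j$-blocks have length $\ell_j$, and that $x$ is $j$-correct. The new rows of the working $j$-blocks then represent $1,2,3,\ldots$ modulo $2^{\ell_j}$, and the last is zero. So each $(j+1)$-block consists of $2^{\ell_j}$ of these blocks.

(2) By (1), the working $m$-blocks of a correct string spell a run of width $\ell_m$. Conversely, write such a run on track $m$, between two opening and two closing blocks of length $\ell_m$. Proceed down the tracks. If track $j+1$ has $c$ blocks, fill their positions on track $j$ with $c$ full cycles of the counter of width $\ell_j$. Then add two opening $j$-blocks on the left and two closing $j$-blocks on the right, of length $\ell_j$ and idle on the higher tracks. The result is correct.

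(3) The counter has runs of every width, and a run of width $\ell_m$ has at least $2^{\ell_m}$ steps. A correct string therefore has length at least $\ell_{m+1}$.
\end{proof}

\subsection{Checking a track with one SDT}

Let $\Omega=\Sigma\cup\{A\}$, where $A$ is a new letter. For a nonempty string $w=b_1\ldots b_s$ over $\Sigma$, write $\widehat w=b_1Ab_2A\cdots Ab_s$.

For $a\in\Sigma$, let $s_j(a)$ be $1$ if $a$ is opening on track $j$, $3$ if it is closing there, and $2$ otherwise. A string $w\in\Sigma^{s_j(a)}$ is a \emph{$j$-alarm for $a$} if, on track $j$, the role of $a$ is later and the old symbol of $a$ differs from the new symbol of the first letter of $w$. Define $\sigma_0(a)=\{aAaA\}$ and $\sigma_0(\#)=\{A\}$. For $1\leq j\leq m$, define $\sigma_j(\#)=\{AA\}$ and
\[
\sigma_j(a)=\{\widehat wA: w\text{ is not a $j$-alarm for }a\}\ \cup\ \{\widehat w: w\text{ is a $j$-alarm for }a\}\ \cup\ \{A\widehat w: w\text{ arbitrary}\},
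\]
where $w$ ranges over $\Sigma^{s_j(a)}$ throughout.

Each $\sigma_j(a)$ is an antichain. Strings of the first two kinds begin with distinct strings $\widehat w$ of equal length. Strings of the third kind have equal length and are the only ones that begin with $A$.

Let $H_j$ be the following SDT. Take the automaton for $L$, give each $a$-transition the output $\sigma_j(a)$, and give each accepting state a $\#$-transition with output $\sigma_j(\#)$. For $x=a_1\ldots a_N\in L$, put $u=a_1a_1a_2a_2\ldots a_Na_N$. The only translation of $x$ by $H_0$ is $Y_x=\widehat uAA$.

\begin{Lemma}\label{check}
For $x\in L$, we have $Y_x\in H_1(x)\cup\cdots\cup H_m(x)$ if and only if $x$ is not correct.
\end{Lemma}

\begin{proof}
Fix $j\geq1$. Then $Y_x\in H_j(x)$ exactly when $\widehat u\in\sigma_j(a_1)*\cdots*\sigma_j(a_N)$. In $\widehat u$, letters of $\Sigma$ alternate with $A$, and the first and last letters lie in $\Sigma$. A factorization must therefore use some strings of the first kind, then one of the second kind, and then only strings of the third kind. It follows that $Y_x\in H_j(x)$ exactly when
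\[
u=w_1\ldots w_N,\quad\text{with $|w_i|=s_j(a_i)$ for all $i$ and with some $w_i$ a $j$-alarm for $a_i$.}
\]
For sufficiency, use the string of the second kind at the first alarm.

Suppose that all $j$-blocks have length $\ell_j$. There are $2\ell_j$ opening and $2\ell_j$ closing positions, so $\sum_is_j(a_i)=2N$ and the pieces $w_i$ exist. If position $i$ lies in a later block, then
\[
|w_1\ldots w_{i-1}|=2(i-1)-2\ell_j.
\]
So $w_i$ begins with $a_{i-\ell_j}$, the letter at the same place in the preceding block. Under our supposition, then, $Y_x\in H_j(x)$ if and only if $x$ is not $j$-correct.

If $x$ is correct, Lemma \ref{blocks}(1) gives the supposition for every $j$, and no $H_j$ with $j\geq1$ produces $Y_x$. Otherwise it gives the supposition for the least $j$ such that $x$ is not $j$-correct, and this $H_j$ produces $Y_x$.
\end{proof}

\begin{Theorem}\label{main}
Fix $k\geq2$.
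\begin{enumerate}
\item For every $\ell$ there are inequivalent $k$-SDTs $G\subseteq G'$ of size $O(\ell)$, with the same domain, that agree on all inputs shorter than $\exp_{k-1}(\ell)$. Their alphabets depend only on $k$.
\item Equivalence of $k$-SDTs is $(k-2)$-$\EXPSPACE$-complete.
\end{enumerate}
If $k$ is not fixed, equivalence is $\TOWER$-complete.
\end{Theorem}

\begin{proof}
Take $m=k-1$. Let $G$ be the disjoint union of $H_1,\ldots,H_m$, and $G'$ that of $H_0,\ldots,H_m$. Both have domain $L$. By Lemma \ref{check}, the strings that separate them are exactly the correct strings. Taking $R$ to be the counter proves (1).

For (2), consider a one-tape Turing machine that uses space at most $\exp_{m-1}(p(|w|))$ on input $w$, where $p$ is a polynomial with $p(i)>i$. Its initial configuration on $w$, its successor relation and its accepting configurations form a row system $R$, computable in polynomial time. We let accepting configurations repeat. Put $\ell=p(|w|)$. The machine accepts $w$ exactly when $R$ has a run of width $\ell_m$. By Lemma \ref{blocks}(2), this happens exactly when $G$ and $G'$ are inequivalent. Deterministic space classes are closed under complement, so equivalence is hard. Theorem \ref{decide} gives membership.

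For a machine running in time $\exp_{p(|w|)}(1)$ with $p$ elementary, use $m=p(|w|)+1$ and $\ell=|w|+1$. This reduction is elementary. Membership in $\TOWER$ follows from Theorem \ref{decide}, since we may take $k\leq n$.
\end{proof}

\subsection{A single defect}

We next fold $H_0,\ldots,H_m$ into one SDT, with the defect selecting a component. A single SDT cannot remember the selection, so it also produces strings that mix components. To hide these we use a failure of cancellation of the following kind.

\begin{Example}
$\{\lambda,B^2\}*\{A,BA\}=\{\lambda,B,B^2\}*\{A,BA\}$. Whichever string follows the middle element $B$, one of its two neighbours gives the same product.
\end{Example}

Let $B$ be a new output letter and $M=2m+4$. For nonempty $Y\in\Omega^*$, let $[Y]$ result from inserting $B^M$ between every two consecutive letters. For $0\leq i\leq M$, define $\rho(i)$ and $\kappa(i)$ as follows.
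\[
\begin{array}{c|cccc}
i & 0,\,1 & 2 & 3,\,4 & 2j+3,\ 2j+4\quad(1\leq j\leq m)\\ \hline
\rho(i) & 1 & 2 & 3 & 2j+3\\
\kappa(i) & 0 & 0 & 0 & j
\end{array}
\]
Two values of $i$ in the same column are \emph{partners}. Only $2$ has no partner. For $a\in\Sigma$, put
\begin{align*}
\theta(a)&=\{B^i[Y]B^{M-\rho(i)}:0\leq i\leq M,\ Y\in\sigma_{\kappa(i)}(a)\},\\
\theta(\#)&=\{B^i[Y]:i=2\text{ or }5\leq i\leq M,\ Y\in\sigma_{\kappa(i)}(\#)\}.
\end{align*}
We call $i$ the \emph{index} of such a string. Strings of different indices are incomparable, because $[Y]$ begins with a letter other than $B$. Distinct strings of the same index are incomparable, because the sets $\sigma_j(\cdot)$ are antichains. So the sets $\theta(\cdot)$ are antichains. Each is also closed under replacing the initial $B^i$ of a string of index $i$ by $B^{i'}$, where $i'$ is the partner of $i$.

For $x=a_1\ldots a_N$, write $\Theta(x)=\theta(a_1)*\cdots*\theta(a_N)*\theta(\#)$. Finally, let
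\[
F=\{B^{M-i}:1\leq i<M,\ i\text{ odd}\},\qquad F'=F\cup\{B^{M-2}\}.
\]

\begin{Lemma}\label{fold}
For $x\in L$, we have $F*\Theta(x)\neq F'*\Theta(x)$ if and only if $x$ is correct.
\end{Lemma}

\begin{proof}
Consider a string $Z=B^{M-2}Z_1\ldots Z_{N+1}$, with the $Z_p$ drawn from the successive factors of $\Theta(x)$. If all have index $2$, then $Z=B^M[Y_x]$.

Otherwise, let $Z_p$ be the first whose index $i$ is not $2$. Let $i'$ be the partner of $i$, and put $g=2+i'-i\in\{1,3\}$. Make the following replacements:
\begin{itemize}
\item replace the initial $B^{M-2}$ by $B^{M-g}\in F$;
\item replace each factor $B^2[Y]B^{M-2}$ before $Z_p$ by $B^g[Y]B^{M-g}$;
\item replace the initial $B^i$ of $Z_p$ by $B^{i'}$.
\end{itemize}
Every new factor lies in the appropriate set $\theta(\cdot)$. The run of letters $B$ that extends into $Z_p$ has length $M-g+i'=M-2+i$, as before, and the earlier runs still have length $M$. The product is thus still $Z$, so $Z\in F*\Theta(x)$. We have shown that
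\[
F'*\Theta(x)=\big(F*\Theta(x)\big)\cup\{B^M[Y_x]\}.
\]

Suppose that $B^M[Y_x]$ has a factorization in $F*\Theta(x)$, starting with $B^{M-i}$ for some odd $i$. All its maximal runs of letters $B$ have length $M$, and $\rho(i)=i$. By induction, every subsequent factor has index $i$. The last lies in $\theta(\#)$, so $i=2j+3$ for some $j\geq1$. Erasing the letters $B$ gives $Y_x\in H_j(x)$. Conversely, if $Y_x\in H_j(x)$ with $j\geq1$, using the index $2j+3$ throughout gives such a factorization. The claim now follows from Lemma \ref{check}.
\end{proof}

\begin{Theorem}\label{defect}
Fix $h\geq4$. For every $\ell$ there are inequivalent SDTs $G\subseteq G'$ with a defect of size $h$, both of size $O(\ell)$, that agree on all inputs shorter than $\exp_{h-3}(\ell)$. They differ only by one output string on the first transition. Equivalence in this class is $(h-4)$-$\EXPSPACE$-hard. If $h$ is not fixed, it is $\TOWER$-complete.
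\end{Theorem}

\begin{proof}
Take $m=h-3$, so that $|F'|=h$. Give the automaton for $L$ the outputs $\theta$, and precede it by a transition reading a fixed letter $c$. Let that transition output $F$ in $G$ and $F'$ in $G'$. By Lemma \ref{fold}, the separating strings are the $cx$ with $x$ correct. The choices of $R$, $\ell$ and $m$ in the proof of Theorem \ref{main} give the lower bounds. Membership in $\TOWER$ follows by passing to equivalent $h$-SDTs.
\end{proof}

\section{Learning with translation queries}

We use the model of \cite{BH}, stating its resource bounds separately. A \emph{translation query} asks whether a given $\langle x,Y\rangle$ is a pair of the target. A \emph{sample} of $G$ is a finite set of pairs of $G$.

\begin{Definition}
An algorithm $\mathcal A$ \emph{identifies} a class $\mathcal C$ if every $G\in\mathcal C$ has a \emph{characteristic sample} $CS_G$ with the following property. Given any sample of $G$ containing $CS_G$, and translation queries to $G$, the algorithm outputs a transducer equivalent to $G$. The identification is \emph{polynomial} if the size of $CS_G$ is polynomial in $|G|$, and the running time is polynomial in $|G|$ and the size of the sample.
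\end{Definition}

\begin{Theorem}\label{nolearn}
Let $m\geq1$. Let $\mathcal C$ be the class of $(m+1)$-SDTs, or the class of SDTs with a defect of size $m+3$, and suppose that $\mathcal A$ identifies $\mathcal C$. For every $\ell$ there are $G,G'\in\mathcal C$ of size $O(\ell)$ for which one of the following holds.
\begin{enumerate}
\item $CS_{G'}$ contains an input of length at least $\exp_m(\ell)$.
\item $CS_G\cup CS_{G'}$ is a sample of both transducers, and on it $\mathcal A$ queries an input of length at least $\exp_m(\ell)$.
\end{enumerate}
In particular, $\mathcal C$ is not polynomially identifiable. This remains true if $\mathcal A$ knows the domain and a query on $x$ returns all translations of $x$.
\end{Theorem}

\begin{proof}
Take $G\subseteq G'$ from Theorem \ref{main} or Theorem \ref{defect}. If (1) fails, every pair in $CS_{G'}$ is a pair of $G$, so $CS_G\cup CS_{G'}$ is a sample of both. On this sample $\mathcal A$ must give different outputs for the two targets. The domains are equal, so the two runs can diverge only at a query whose input separates $G$ and $G'$. This gives (2). For large $\ell$, both alternatives contradict polynomial bounds.
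\end{proof}

For $k$-SDTs the height of this tower cannot be increased. The learner below uses its sample mainly as a clock, and serves only to show that the bound is attained.

\begin{Proposition}
Fix $k\geq2$ and the alphabets. The $k$-SDTs are identified by an algorithm whose running time is polynomial in the size of the sample and whose characteristic samples have size $\exp_{k-1}(|G|^{O(1)})$.
\end{Proposition}

\begin{proof}
For each $s$, list the $k$-SDTs of size at most $s$; up to renaming states there are $2^{s^{O(1)}}$ of them. Let $W_s$ contain, for every two inequivalent members of the list, a pair belonging to exactly one. By Theorem \ref{decide}, stages $1,\ldots,s$ of this computation take at most $\tau(s)=\exp_{k-1}(s^{O(1)})$ steps.

Given a sample $\mathcal D$, run the computation for as many steps as $\mathcal D$ has symbols, and let $s$ be the last stage completed. Query the pairs in $W_s$, and look for a listed transducer $H$ with infinite domain that agrees with the answers. If there is one, pump a cycle to obtain a pair of $H$ whose input is longer than every input in $\mathcal D$. Query this pair, and output $H$ if the answer is positive.

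In every other case, output a $k$-SDT whose pairs are exactly $\mathcal D$. To build it, note that the translations of an input in $\mathcal D$ contain no chain of $k+1$ strings. Sorting them by their number of proper prefixes among those translations gives at most $k$ antichains. Place these on the $\#$-transitions of $k$ prefix trees.

If the target $G$ has finite domain, let $CS_G$ consist of all its pairs. This has size $2^{|G|^{O(1)}}$. The last query, if made, is negative, so the output is right. If the domain is infinite, let $CS_G$ consist of one pair whose input has length between $\tau(|G|)$ and $\tau(|G|)+2|G|$. Then $s\geq|G|$, so $G$ is listed and any $H$ found is equivalent to $G$. The last query is positive, and the output is again right.
\end{proof}

\section{Related Results}

\subsection{Canonical forms and inclusion}

By a \emph{canonical form} for a class we mean any map from its transducers to strings under which two transducers have the same image exactly when they are equivalent.

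\begin{Corollary}
For $k\geq2$, the $k$-SDTs have a canonical form computable in space $\exp_{k-2}(n^{O(1)})$. For $k\geq3$, they have none computable in space $\exp_{k-3}(n^{O(1)})$. For $k=2$, they have none computable in polynomial time unless $\mathrm P=\PSPACE$. The SDTs with a defect of unrestricted size have none computable in elementary time.
\end{Corollary}

\begin{proof}
For the first claim, use Theorem \ref{decide} to find the first equivalent $k$-SDT in the length-lexicographic order of descriptions. Comparing canonical forms decides equivalence, so the other claims follow from Theorems \ref{main} and \ref{defect} and the space hierarchy theorem.
\end{proof}

\begin{Corollary}
For $m\geq1$, inclusion of an SDT in an $m$-SDT is $(m-1)$-$\EXPSPACE$-complete. In particular, inclusion between two SDTs is $\PSPACE$-complete.
\end{Corollary}

\begin{proof}
We have $H\subseteq G$ exactly when $G$ is equivalent to the union of $G$ and $H$, which is an $(m+1)$-SDT. The hard instances of Theorem \ref{main} are of this form, with $H=H_0$.
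\end{proof}

\subsection{Other bounded departures from semi-determinism}

Consider any transducer whose transitions read one symbol of $\Sigma\cup\{\#\}$ and have finite nonempty output sets. Call $(q,a)$ \emph{irregular} if $q$ has several $a$-transitions, or has one whose output is not an antichain.

\begin{Proposition}
Equivalence is $\TOWER$-complete for the transducers in which no accepting path uses the same irregular pair twice.
\end{Proposition}

\begin{proof}
Retain one initial state and, for each irregular pair, one transition and one of its output strings. Each of the exponentially many choices gives an SDT. By hypothesis, every translation survives some choice, so the union of these SDTs is equivalent to the given transducer. Now apply Theorem \ref{decide}. Hardness is contained in Theorem \ref{defect}.
\end{proof}

This class contains both the SDTs and the $p$-subsequential transducers, whose bi-languages form incomparable classes \cite{BH}. If irregular pairs may be repeated, equivalence is undecidable by Lisovik's theorem.

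\section{Conclusion}

The unique initial state in the learning theorem of Beros and de la Higuera cannot be replaced by two. Finite unions of SDTs remain decidable and identifiable, but each further component adds exactly one exponential. Allowing comparable outputs on one transition already produces towers of every height.

For a defect of fixed size $h$ our bounds do not meet: the height of the tower lies between $h-3$ and $h-1$. In particular, we have not determined whether SDTs with a defect of two or three strings are polynomially identifiable.

\end{document}
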